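\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\def\QQ{\mathbb{Q}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\HH{\mathbb{H}}
\def\PP{\mathbb{P}}
\def\TT{\mathbb{T}}
\def\OO{\mathcal{O}}
\def\ER{\exists\RR}
\def\Id{{\rm I}}
\def\sos{\text{\rm (SOS)}}

\begin{document}

\begin{frontmatter}

\title{Deciding whether a ternary form is a sum of three squares is $\ER$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the problem of deciding whether a form in $k$ variables, of arbitrary even degree and given by the list of its rational coefficients, is a sum of $r$ squares of real forms. This is a rank-constrained semidefinite program over the Gram spectrahedron of the form. We determine its complexity for all fixed $k$ and $r$. When $k\le2$ or $r\le2$, classical methods solve it in polynomial time. We prove that in every other case it is complete for the existential theory of the reals, hence NP-hard, even on inputs known to be sums of squares. Thus the feasibility of any rank-constrained semidefinite program reduces in polynomial time to the case of three squares and three variables. The construction also respects fields of definition. We deduce that deciding whether a ternary form is a sum of three squares of \emph{rational} forms is equivalent to Hilbert's tenth problem over $\QQ$.
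\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Problem statement}

Let $X=(X_1,\ldots,X_k)$, and let $f\in\QQ[X]$ be a form of degree $2d$. We study the decision problem
\begin{equation}\label{problem}
\sos_{k,r}\qquad\text{do there exist } f_1,\ldots,f_r\in\RR[X] \text{ with } f=f_1^2+\cdots+f_r^2\ ?
\end{equation}
Some $f_i$ may vanish. The least admissible $r$ is the \emph{length} of $f$. The integers $k$ and $r$ are fixed, while the degree is arbitrary. The input is the dense list of coefficients of $f$, written in binary.

If $b$ is the vector of monomials of degree $d$, then \eqref{problem} asks for a symmetric matrix $G$ with
\[
f=b^TGb,\qquad G\succeq0,\qquad {\rm rank}\,G\le r.
\]
The first two conditions define the Gram spectrahedron of $f$. So \eqref{problem} is the feasibility problem of a rank-constrained semidefinite program.

The class $\ER$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP. It also contains \eqref{problem}, and rank-constrained semidefinite feasibility in general.

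\subsection{Contribution}

Our first result classifies the problems \eqref{problem}.

\begin{theorem}\label{main}
Fix positive integers $k$ and $r$.
\begin{enumerate}
\item If $k\le2$ or $r\le2$, then $\sos_{k,r}$ can be solved in polynomial time.
\item If $k\ge3$ and $r\ge3$, then $\sos_{k,r}$ is $\ER$-complete. It remains $\ER$-hard when the input is restricted to sums of squares.
\end{enumerate}
\end{theorem}

Point 1 follows from known algorithms. The contribution is Point 2. To our knowledge, even NP-hardness was not known for any fixed pair $(k,r)$. Our second result concerns the field over which a short decomposition can be written.

\begin{theorem}\label{fields}
Let $r\ge3$. Given finitely many forms in $\QQ[x_0,\ldots,x_n]$, one can compute a ternary form $f$ over $\QQ$ with the following property. For every subfield $K\subset\RR$, the form $f$ is a sum of $r$ squares in $K[X]$ if and only if the given forms have a common zero in $\PP^n(K)$.
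\end{theorem}

\begin{corollary}\label{arith}
Let $r\ge3$.
\begin{enumerate}
\item For every non-constant $g\in\QQ[t]$ there is a ternary form over $\QQ$ which is a sum of $r$ squares over a field $K\subset\RR$ exactly when $g$ has a root in $K$.
\item The following problems are computably reducible to each other: deciding whether a ternary form is a sum of $r$ squares in $\QQ[X]$, and deciding whether a multivariate polynomial over $\QQ$ has a rational zero (Hilbert's tenth problem over $\QQ$).
\end{enumerate}
\end{corollary}

\subsection{Motivations}

\citet{Naldi} gave an exact algorithm for generic rank-constrained semidefinite programs, with Problem \eqref{problem} as its main application. The algorithm returns low-rank Gram matrices together with the algebraic numbers needed to write them. In the experiments it handled larger matrices on Gram instances than on random ones, and this was tentatively attributed to their sparsity.

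There are reasons to expect Gram instances to be easier. The linear part of the constraints depends only on $k$ and $d$, so one cannot choose it to encode a hard problem. Moreover, for $r=2$ there may be exponentially many solutions, and yet factorization decides the problem quickly. Theorem \ref{main} shows that, in the worst case, this advantage ends at three squares. Theorem \ref{fields} shows that the structure does not restrict the algebraic numbers in the output either.

\subsection{Previous work}

Nonnegative binary forms have length at most two, and nonnegative ternary quartics have length at most three \citep{Hilbert}. The study of length through Gram matrices was developed by \citet{CLR}. The largest length of a ternary sum of squares of degree $2d$ is $d+1$ or $d+2$ \citep{Sch17}. Short decompositions on varieties of minimal degree are studied by \citet{BPSV}. For sums of three squares of rational functions, which is a different question, see \citet{Benoist}. These works do not address the cost of computing the length of a given form.

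Rank-constrained semidefinite programming is NP-hard in many regimes, see \citet{ELV} and \citet{DaiLim}, and realizability of planar linkages is $\ER$-complete \citep{Schaefer}. In those reductions the linear constraints depend on the instance. For sums of squares without a bound on the length, polynomial-time results in the approximate sense are given by \citet{GMV}. On the arithmetic side, \citet{Sch16} constructed rational forms that are sums of squares over $\RR$ but not over $\QQ$. In a global field the length of an element is computable \citep{DR}.

Our proofs use several known ideas. Prescribing real zeros in order to restrict the summands is standard, see {\it e.g.} \citet{Sch17}. Section \ref{sec-unit} adapts the contraparallelogram and the reversor of \citet{Kempe}; see \citet{KM} for universality of linkages. Products of linear quaternion polynomials were related to linkages by \citet{HSS}. The polynomial of Section \ref{sec-red} comes from modifying a quadratic lattice along non-real divisors, in the spirit of Kneser's neighbours and of the indecomposable quadratic spaces over $\RR[x,y]$ of \citet{Parimala}.

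\subsection{Outline of main results}

In Section \ref{sec-prelim} we show that a variable can be eliminated without changing the length, as long as two others remain (Lemma \ref{elim}). We may therefore work with any fixed number of variables. In Section \ref{sec-unit} we encode polynomial equations by linear equations among unit vectors (Proposition \ref{projective}).

Section \ref{sec-red} is the core of the paper. The norm of a product of quaternions $\alpha_j+\beta_ju_j$, with $\alpha_j,\beta_j$ scalars and $u_j$ unit vectors, does not depend on the $u_j$. So it can be written down without knowing them. We express the linear equations among the $u_j$ as a congruence on this product. We then build a polynomial $F$ in eleven variables, which is a sum of three squares exactly when the equations have a solution (Theorem \ref{correct}). The main work is to extract a solution from an \emph{arbitrary} decomposition of $F$. Section \ref{sec-compl} bounds the size of the output and completes the proofs.

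\section{Preliminaries}\label{sec-prelim}

\subsection{General notation}

Throughout, $K$ is a subfield of $\RR$, and $i$ is the complex imaginary unit. For vectors $a,b$ over a commutative ring we put $\langle a,b\rangle=\sum_ja_jb_j$, and we call $N(a)=\langle a,a\rangle$ the norm of $a$. A \emph{unit vector} is a vector of norm $1$.

A field is formally real if $N(a)=0$ implies $a=0$. Fields of rational functions over $K$ are formally real. We use two elementary facts.
\begin{itemize}
\item[(R1)] Let $a\neq0$ be a vector of polynomials over a formally real field. With respect to any subset of the variables, the highest and lowest degrees of the terms of $N(a)$ are twice those of $a$. In particular, if $N(a)$ is constant, so is $a$.
\item[(R2)] Let $\pi$ be a prime element of a factorial ring, with formally real residue field. A unit vector over the fraction field has no pole along $\pi$.
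\end{itemize}
For (R1), take the extreme homogeneous parts of $a$. For (R2), a pole would give a nonzero vector of norm zero, after multiplying by the least suitable power of $\pi$ and reducing modulo $\pi$.

\subsection{Representation via quaternions}

For a commutative $\QQ$-algebra $A$, let $\HH(A)$ be the quaternion algebra with basis $1,e_1,e_2,e_3$, where $e_1^2=e_2^2=-1$ and $e_3=e_1e_2=-e_2e_1$. Then $N(q)=q\bar q$ is multiplicative. We identify $A^3$ with the pure quaternions, so that $ab=-\langle a,b\rangle+a\times b$ for $a,b\in A^3$. Let $M(q)$ be the $3\times3$ matrix of the map $a\mapsto qa\bar q$. The following facts are classical.
\begin{itemize}
\item[(Q1)] $M(qq')=M(q)M(q')$, $M(\bar q)=M(q)^T$ and $M(q)^TM(q)=N(q)^2\Id$.
\item[(Q2)] The square of each coordinate of $q$ is a fixed $\QQ$-linear combination of $N(q)$ and the diagonal entries of $M(q)$.
\item[(Q3)] Over a field $L$ of characteristic zero, every element of ${\rm SO}_3(L)$ equals $M(q)/N(q)$ for some invertible $q\in\HH(L)$.
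\item[(Q4)] If $A\supset\CC$, then $\HH(A)$ is isomorphic to the algebra of $2\times2$ matrices over $A$. The norm corresponds to the determinant, and pure quaternions to traceless matrices.
\end{itemize}

\subsection{Elimination of variables}

Let $f\in K[x,y,z,t]$ have total degree at most $2d$, where $z$ is a possibly empty list of variables. Put $D=2d+1$ and
\[
A=\prod_{a=1}^D(x-a),\qquad B=\prod_{b=1}^D(y-b),\qquad \tilde f=A^{2d}f(x,y,z,B/A).
\]
Then $\tilde f\in K[x,y,z]$ has degree at most $2d(D+1)$.

\begin{lemma}\label{elim}
For every $r$, the polynomial $f$ is a sum of $r$ squares over $K$ if and only if $\tilde f$ is.
\end{lemma}

\begin{proof}
If $f=\sum f_j^2$, then $\deg f_j\le d$. Hence the $A^df_j(x,y,z,B/A)$ are polynomials, and their squares add up to $\tilde f$.

For the converse, note that every $g\in K[x,y,z]$ has a unique expansion $g=\sum g_{\alpha\beta}A^\alpha B^\beta$ in which each $g_{\alpha\beta}$ has degree less than $D$ in $x$ and in $y$. The top-degree parts of different summands have no monomial in common, so
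\begin{equation}\label{degree}
\deg g=\max_{\alpha,\beta}\big(\deg g_{\alpha\beta}+D(\alpha+\beta)\big).
\end{equation}
Suppose that $\tilde f=\sum g_j^2$, and let $g$ be one of the $g_j$. For $1\le a,b\le D$ we have $\tilde f\in( x-a,y-b)^{2d}$. Hence $g\in( x-a,y-b)^d$, by (R1) after a translation. These ideals are pairwise comaximal, and their product is $(A,B)^d$. Therefore $g_{\alpha\beta}=0$ for $\alpha+\beta<d$.

On the other hand $\deg g\le Dd+d$. By \eqref{degree}, only terms with $\alpha+\beta=d$ occur, and their coefficients have degree at most $d$. Thus $g_j=A^df_j(x,y,z,B/A)$, where $f_j$ has degree at most $d$ in $t$ and at most $d$ in $(x,y,z)$. Since $2d<D$, the coefficients of $t^\beta$ in $\sum f_j^2$ and in $f$ both equal the coefficient of $A^{2d-\beta}B^\beta$ in the expansion of $\tilde f$. So $f=\sum f_j^2$.
\end{proof}

\section{From polynomial equations to unit vectors}\label{sec-unit}

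Let $\TT(K)=\{\rho\in K(i) : |\rho|=1\}$. A \emph{circle system} is a finite system
\begin{equation}\label{circle}
\sum_{j=1}^\nu a_{lj}\rho_j=t_l,\qquad a_{lj}\in\QQ,\quad t_l\in\QQ(i),
\end{equation}
with $\nu\geq1$. Its solutions over $K$ are those with all $\rho_j\in\TT(K)$. We call a relation \emph{definable} if there is a circle system whose solution set over $K$ projects onto the relation, for every $K$. Conjunctions and projections of definable relations are definable, and so are negation of a variable and the constants $1$ and $i$.

The next two statements are needed only for Theorem \ref{fields}.

\begin{lemma}\label{mult}
The relation $w=uv$ is definable.
\end{lemma}

\begin{proof}
For $\lambda\in\QQ\setminus\{0,\pm1\}$, the map $\mu_\lambda(z)=(z+\lambda)/(1+\lambda z)$ permutes $\TT(K)$ and fixes $\pm1$. It satisfies $\mu_{1/\lambda}(z)=\mu_\lambda(1/z)$. For fixed $z\neq\pm1$, distinct $\lambda$ give distinct values $\mu_\lambda(z)$.

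Given $a,b\in\TT(K)$, the equation $a+\lambda b=c+\lambda d$ places $c$ on two circles, with distinct centres $0$ and $a+\lambda b$. They meet at $a$ and at its mirror image $\bar a(a+\lambda b)/(\bar a+\lambda\bar b)=b\mu_\lambda(a/b)$. Hence the relation $c\in\{a,b\mu_\lambda(a/b)\}$ is definable.

Write $z=a/b$ and $z'=a'/b$. Using $\lambda$ and $1/\lambda$, we can require the existence of $c$ with
\begin{equation}\label{reversor}
c/b\in\{z,\mu_\lambda(z)\}\cap\{z',\mu_\lambda(1/z')\}.
\end{equation}
Such a $c$ exists if and only if $z'\in\{z,1/z\}$, or $z'=\mu_\lambda(z)$, or $z=\mu_\lambda(1/z')$. If one of the last two equations holds for two values of $\lambda$, then $z=z'=\pm1$. So imposing the condition for $\lambda=2,3,4$ defines the relation $a'\in\{a,b^2/a\}$.

The equation $3b+4b'=5b''$ defines $b'=\pm ib$. Applying the previous relation to $(-a,b')$ gives $a'\in\{-a,b^2/a\}$. The two together define $a'=b^2/a$. For this $a'$, condition \eqref{reversor} with $\lambda=2$ defines $c=b\mu(a/b)$, where $\mu=\mu_2$.

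Taking $a=1$, we see that squaring is definable. So is $w=\pm uv$, which means $v^2=w^2/u^2$. Let $P(u,v,w)$ be the definable relation
\[
w=\pm uv\quad\text{and}\quad v\mu(w/v)=\pm\mu(u)v,
\]
with independent signs. It holds when $w=uv$. If it holds with $w=-uv$, then $\mu(-u)=-\mu(u)$, which gives $u^2=1$. Thus $P(i,v,w)$ defines $w=iv$. Finally, $P(u,v,w)$ and $P(iu,v,iw)$ together define $w=uv$.
\end{proof}

\begin{proposition}\label{projective}
Given finitely many forms in $\QQ[x_0,\ldots,x_n]$, one can compute a circle system which, for every $K$, is solvable over $K$ if and only if the forms have a common zero in $\PP^n(K)$.
\end{proposition}

\begin{proof}
We may assume $n\geq1$. For distinct $a,b\in\{0,\ldots,n\}$ take an unknown $(p_{ab}:q_{ab})\in\PP^1(K)$, standing for $x_b/x_a$. For distinct indices impose
\[
p_{ab}p_{ba}=q_{ab}q_{ba},\qquad p_{ab}p_{bc}p_{ca}=q_{ab}q_{bc}q_{ca}.
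\]
For each given form $G$ and each $a$ impose also
\[
\Big(\prod_{b\ne a}q_{ab}\Big)^{1+\deg G}\,G\big(p_{a0}/q_{a0},\ldots,p_{an}/q_{an}\big)=0,
\]
where the argument of index $a$ is $1$. The left side is a polynomial divisible by every $q_{ab}$.

A common zero $x$ gives the solution $(p_{ab}:q_{ab})=(x_b:x_a)$, where $(0:0)$ is read as $(1:1)$. Indeed, the first two families of equations follow by replacing the zero coordinates with $\varepsilon$ and letting $\varepsilon\to0$. The last holds by homogeneity if $x_a\ne0$, and because some $q_{ab}$ vanishes otherwise. Conversely, for any solution, the first two families show that the relation ``$a\prec b$ if $q_{ab}=0$'' is asymmetric and transitive. For a maximal $a$, no $q_{ab}$ vanishes, and the last equations give a common zero.

Now $(p:q)\mapsto\rho=(q+ip)/(q-ip)$ is a bijection from $\PP^1(K)$ to $\TT(K)$. The quotients of $p^2$, $pq$ and $q^2$ by $p^2+q^2$ are affine functions of $\rho$ and $\rho^{-1}$ over $\QQ(i)$. Square each equation and divide by the appropriate powers of the $p_{ab}^2+q_{ab}^2$. It becomes a $\QQ$-linear equation among Laurent monomials in the $\rho_{ab}$ and their multiples by $i$. All of these are definable by Lemma \ref{mult}.
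\end{proof}

We now lift a circle system \eqref{circle} to dimension three. Identify $K(i)$ with the plane $Ke_1+Ke_2$. Take $n=2\nu$ unknown unit vectors $u_1,\ldots,u_n\in K^3$, and impose
\begin{equation}\label{anchor}
u_j-u_{\nu+j}=\tfrac{48}{25}e_3,\qquad j=1,\ldots,\nu.
\end{equation}
We call these equations the \emph{anchors}. Their solutions are given by $u_j=\frac7{25}\rho_j+\frac{24}{25}e_3$, with $\rho_j\in\TT(K)$. Add the equations
\[
\sum_{j=1}^{\nu} a_{lj}u_j=\tfrac7{25}t_l+\tfrac{24}{25}\Big(\sum_{j=1}^\nu a_{lj}\Big)e_3 .
\]
We write the whole system, anchors included, as
\begin{equation}\label{sphere}
\sum_{j=1}^nc_{lj}u_j=\tau_l,\qquad l=1,\ldots,m,
\end{equation}
with $c_{lj}\in\QQ$ and $\tau_l\in\QQ^3$. It has a solution in unit vectors of $K^3$ if and only if \eqref{circle} is solvable over $K$. Every unknown occurs in an anchor.

\section{The reduction}\label{sec-red}

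\subsection{Description}

The input is a system \eqref{sphere} obtained as above. We use eleven variables: $y$, the list $\xi=(x,z,s,t)$, and the coordinates of two vectors $v,w$ of size three. A vector, matrix or quaternion is called \emph{polynomial} if its coordinates are polynomials in all variables, $y$ included. Put
\[
h=(y^2+1)(y^2+19^2),\qquad U=(y+e_1)^2(y+19e_2)^2 .
\]
Then $N(U)=h^2$. For a quaternion $a$ write
\[
a^U=UaU^{-1}=Ua\bar U/h^2 .
\]
This automorphism fixes scalars, and preserves norms and pure quaternions.

By interpolation, compute $g_j\in\QQ[s]$ and $\tau\in\QQ[s]^3$ of degree less than $m$, with $g_j(l)=c_{lj}$ and $\tau(l)=\tau_l$ for $l=1,\ldots,m$. Then \eqref{sphere} is the identity $\sum_jg_ju_j=\tau$. Define
\begin{gather*}
\gamma_j=g_j(s)+jht,\qquad \alpha_j=1+h\gamma_jz,\qquad S_j=\alpha_j^2+(h\gamma_jx)^2,\\
S=S_1\cdots S_n,\qquad p=1+hx\,\tau^U .
\end{gather*}
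Both $hp$ and $N(p)=1+h^2x^2N(\tau)$ are polynomial. The output is
\begin{equation}\label{defF}
\begin{aligned}
F&=S^2\,N\big(M(\bar p)v+h^2w\big)\\
&=S^2\big(N(p)^2N(v)+2\langle v,M(hp)w\rangle+h^4N(w)\big).
\end{aligned}
\end{equation}
The second line shows that $F\in\QQ[y,\xi,v,w]$. The first writes $F$ as a sum of three squares of rational functions, with poles only at the roots of $h$.

\subsection{Poles at the roots of $h$}

We first prove three lemmas on vectors in $\RR(y)^3$. The first recovers an equation from a congruence.

\begin{lemma}\label{vanish}
If $a\in\RR^3$ and $ha^U$ is polynomial, then $a=0$.
\end{lemma}

\begin{proof}
The polynomial $Ua\bar U=h^2a^U$ vanishes at $y=i$ and at $y=19i$. Write $a=\lambda e_2+a'$ with $\langle a',e_2\rangle=0$, and let $B=(y+19e_2)^2$. Then
\[
Ba\bar B=\lambda N(B)e_2+B^2a'.
\]
At $y=19i$ the quaternion $y+e_1$ is invertible, so this expression vanishes there. At that point $N(B)=0$, while $B^2\ne0$ because $(i+e_2)^2=2i(i+e_2)$. A nonzero real quaternion is invertible, hence $a'=0$. Then $Ua\bar U=\lambda N(B)(y+e_1)^4e_2$, and evaluation at $y=i$ gives $\lambda=0$.
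\end{proof}

The other two lemmas explain the role of the anchors. Put $\theta=\frac{48}{25}e_3^U$, so that $h^2\theta$ is polynomial.

\begin{lemma}\label{both}
Let each of $a,b\in\RR(y)^3$ be zero or a unit vector. Suppose that $h^2a$, $h^2b$ and $h(a+b-\theta)$ are polynomial. Then none of $h^2a$, $h^2b$, $h^2\theta$ vanishes at $y=i$ or at $y=19i$.
\end{lemma}

\begin{proof}
Let $\beta_1=(y-i)/(y+i)$, $\beta_2=(y-19i)/(y+19i)$ and $\beta=\beta_1\beta_2$. Then
\[
\beta^2=h^2/\big((y+i)(y+19i)\big)^4 .
\]
Denote by $\|\cdot\|$ the Hermitian length on $\CC^3$. The rational vector $\beta^2a$ has no pole in the closed upper half-plane. It satisfies $\|\beta^2a\|\le1$ on the real line, so it is also finite at infinity. By the maximum principle, $\|\beta^2a\|\le1$ on the whole half-plane. The same holds for $b$.

Computing the two rotations that make up $U$ gives
\[
e_3^U=D_2e_1-C_2D_1e_2+C_1C_2e_3,\qquad
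C_j=\frac{1+\beta_j^4}{2\beta_j^2},\quad D_j=\frac{1-\beta_j^4}{2i\beta_j^2}.
\]
At $y=i$ we have $(\beta_1,\beta_2)=(0,-\frac9{10})$, and at $y=19i$ we have $(\beta_1,\beta_2)=(\frac9{10},0)$. With $\kappa=(9/10)^4$, the values of $\|\beta^2e_3^U\|^2$ at these points are respectively
\[
\frac{(1+\kappa)^2}{16}+\frac{(1+\kappa)^2}{16}\qquad\text{and}\qquad
\frac{\kappa}4+\frac{(1-\kappa)^2}{16}+\frac{(1+\kappa)^2}{16}.
\]
Both equal $(1+\kappa)^2/8>1/3$. Since $(48/25)^2>3$, we get $\|\beta^2\theta\|>1$ at both points. There we also have $\beta^2a+\beta^2b=\beta^2\theta$, by hypothesis. Hence neither summand vanishes.
\end{proof}

\begin{lemma}\label{rigid}
In the situation of Lemma \ref{both}, suppose moreover that
\begin{equation}\label{triple}
(1+hxa)(1+hxb)(1-hx\theta)
\end{equation}
is polynomial. Then $U^{-1}aU$ and $U^{-1}bU$ are constant unit vectors.
\end{lemma}

\begin{proof}
By Lemma \ref{both}, $a$ and $b$ are unit vectors. Fix $c\in\{i,19i\}$, and let $\OO$ be the local ring of $\CC[y]$ at $c$. Its maximal ideal is generated by $h$. We view quaternions as $2\times2$ matrices, by (Q4).

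We have $\det U=h^2$, and $U(c)\ne0$ because $h^2\theta$ does not vanish at $c$. So the Smith form of $U$ over $\OO$ is $\Delta={\rm diag}(1,h^2)$. After conjugating the isomorphism (Q4) by an element of ${\rm GL}_2(\OO)$, we may assume that $U=\Delta P$ with $P\in{\rm GL}_2(\OO)$. Then
\[
\theta=\begin{pmatrix}\theta_1&\theta_2/h^2\\ h^2\theta_3&-\theta_1\end{pmatrix},
\qquad\theta_1,\theta_3\in\OO,\quad\theta_2\in\OO^\times .
\]
The values at $c$ of $h^2a$ and $h^2b$ are nonzero vectors of norm zero. So is their sum, which is the value of $h^2\theta$. A nondegenerate ternary quadratic form does not vanish on a plane, so the three values are proportional. Hence
\[
a=\begin{pmatrix}a_1/h&a_2/h^2\\ a_3&-a_1/h\end{pmatrix},\qquad
b=\begin{pmatrix}b_1/h&b_2/h^2\\ b_3&-b_1/h\end{pmatrix},
\]
with $a_1,b_1\in\OO$ and $a_2,b_2\in\OO^\times$. From $\det a=\det b=1$ we get
\begin{equation}\label{corner}
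a_3=-(a_1^2+h^2)/a_2,\qquad b_3=-(b_1^2+h^2)/b_2 .
\end{equation}

The coefficients of $x,x^2,x^3$ in \eqref{triple} are $h(a+b-\theta)$, $h^2(ab-(a+b)\theta)$ and $-h^3ab\theta$. Their upper right entries lie in $\OO$. Modulo $h$, this gives
\[
a_2+b_2\equiv\theta_2,\qquad
a_1b_2-a_2b_1\equiv(a_1+b_1)\theta_2,\qquad
a_1b_1+a_2b_3\equiv0 .
\]
By \eqref{corner}, the third congruence reads $b_1(a_1b_2-a_2b_1)\equiv0$. Together with the second, it gives $b_1(a_1+b_1)\equiv0$. If $b_1\equiv0$, the first two congruences give $a_1a_2\equiv0$. If $b_1\equiv-a_1$, they give $a_1\theta_2\equiv0$. In both cases $a_1\equiv b_1\equiv0$, and then $a_3,b_3\in h^2\OO$ by \eqref{corner}.

It follows that $\Delta^{-1}a\Delta$ and $\Delta^{-1}b\Delta$ have entries in $\OO$. So $U^{-1}aU$ and $U^{-1}bU$ have no pole at $i$ or $19i$. Being real, they have none at $-i$ or $-19i$. They have no pole outside the roots of $h$ either. Thus they are polynomial unit vectors, and are constant by (R1).
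\end{proof}

\subsection{Correctness}

\begin{theorem}\label{correct}
For every subfield $K\subset\RR$, the polynomial $F$ in \eqref{defF} is a sum of three squares in $K[y,\xi,v,w]$ if and only if \eqref{sphere} has a solution in unit vectors of $K^3$.
\end{theorem}

\begin{proof}
Let $u_1,\ldots,u_n$ be a solution, and put
\begin{equation}\label{product}
Q=(\alpha_1+h\gamma_1xu_1)\cdots(\alpha_n+h\gamma_nxu_n),\qquad q=Q^U .
\end{equation}
Then $N(q)=S$. Since $\sum_j g_ju_j=\tau$, we have $Q\equiv1+hz\sum_jg_j+hx\tau$ modulo $h^2$. So $hQ$ and $Q(1-hx\tau)$ are congruent to scalars modulo $h^2$. Therefore their conjugates $hq$ and $q\bar p$ are polynomial. By (Q1),
\[
F=N\big(M(q\bar p)v+M(hq)w\big),
\]
which is a sum of three squares.

Conversely, suppose that $F$ is a sum of three squares over $K$. Put $E=K(y)$. We proceed in four steps.

\smallskip
{\it First step: there are $J\subset\{1,\ldots,n\}$ and $q\in\HH(E[\xi])$ such that}
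\begin{equation}\label{step1}
N(q)=\prod_{j\in J}S_j,\qquad q|_{x=z=0}=1,\qquad hq\text{ and }q\bar p\text{ are polynomial.}
\end{equation}
By (R1), the three summands are squares of linear forms in $(v,w)$. So $F=N(Vv+Ww)$, with $3\times3$ matrices $V,W$ over $K[y,\xi]$. Comparison with \eqref{defF} gives
\[
V^TV=S^2N(p)^2\Id,\qquad W^TW=h^4S^2\Id,\qquad W^TV=h^2S^2M(\bar p).
\]
At $x=z=0$ we have $S=p=1$. There $V$ is orthogonal, hence constant by (R1). Multiplying $V$ and $W$ on the left by the inverse of this constant matrix, we may assume that $V=\Id$ and $W=h^2\Id$ at $x=z=0$. Then $R=W/(h^2S)$ belongs to ${\rm SO}_3(E(\xi))$, and $V=SRM(\bar p)$.

By (Q3), $R=M(q)/N(q)$ for some $q$ whose coordinates are coprime elements of $E[\xi]$. The entries of $SR$ lie in $E[\xi]$. By (Q2), $N(q)$ divides $S$ times the square of each coordinate of $q$. So $N(q)$ divides $S$.

Each $S_j$ is irreducible in $E[\xi]$. Indeed, over $E(i)$ it has the two factors $1+h\gamma_j(z\pm ix)$. These are linear in $z$ with coprime coefficients, and are not proportional to polynomials over $E$. Hence $N(q)$ is a nonzero element of $E$ times $\prod_{j\in J}S_j$, for some $J$. By (R1), $q|_{x=z=0}$ is a nonzero element of $\HH(E)$. It is a scalar, because $R=\Id$ at $x=z=0$. Dividing $q$ by this scalar gives the first two claims of \eqref{step1}.

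Let $T=S/N(q)$. This is a polynomial in $\xi$ over $K[y]$ with constant term $1$, so it is primitive. We have
\[
TM(hq)=W,\quad TN(hq)=h^2S,\quad TM(q\bar p)=V,\quad TN(q\bar p)=SN(p).
\]
Let $\phi\in E[\xi]$ be a coordinate of $hq$ or of $q\bar p$. By (Q2), $T\phi^2\in K[y,\xi]$. By Gauss's lemma, $\phi\in K[y,\xi]$. This proves \eqref{step1}.

\smallskip
{\it Second step: write $q=q_0+xq_1+x^2q_2+\cdots$. There are unit vectors $b_j\in E^3$, for $j\in J$, such that}
\begin{equation}\label{step2}
q_0=\prod_{j\in J}\alpha_j,\qquad
q_1=\sum_{j\in J}h\gamma_jb_j\prod_{j'\in J\setminus\{j\}}\alpha_{j'} .
\end{equation}
Regard $q$ as a polynomial in $(x,z)$ over the formally real field $L=E(s,t)$. Its degree is $\#J$, by (R1). The roots $z_j=-1/(h\gamma_j)$ of the $\alpha_j$ are distinct. Since $N(q_0)=\prod_{j\in J}\alpha_j^2$, we have $q_0(z_j)=0$ for $j\in J$. Together with $q_0(0)=1$, this gives the formula for $q_0$.

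As $q_1$ has degree less than $\#J$ in $z$, Lagrange interpolation gives the formula for $q_1$, with
\[
b_j=\frac{q_1(z_j)}{h\gamma_j\pi_j}\in\HH(L),\qquad
\pi_j=\prod_{j'\in J\setminus\{j\}}\Big(1-\frac{\gamma_{j'}}{\gamma_j}\Big).
\]
At the point $(x,z)=(0,z_j)$, the quaternion $q$ vanishes and has linear part $\pi_j(\alpha_j+h\gamma_jxb_j)$. The quadratic part of $N(q)$ at this point is $\pi_j^2S_j$. Hence $N(\alpha_j+h\gamma_jxb_j)=S_j$, which says that $b_j$ is pure and has norm $1$.

It remains to see that $b_j$ does not depend on $s,t$. The only primes of $E[s,t]$ that can divide its denominator are $\gamma_j$ and the differences $\gamma_j-\gamma_{j'}$. Each has degree one in $t$, with leading coefficient in $E^\times$. So each has the formally real residue field $E(s)$. By (R2), $b_j\in E[s,t]^3$, and by (R1), $b_j\in E^3$.

We put $b_j=0$ for $j\notin J$.

\smallskip
{\it Third step: for $l=1,\ldots,m$, the vectors}
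\begin{equation}\label{step3}
h\Big(\sum_{j=1}^nc_{lj}b_j-\tau_l^U\Big)\qquad\text{and}\qquad h^2\sum_{j=1}^nc_{lj}^2b_j
\end{equation}
{\it are polynomial.}
Specialize $(s,t)$ to $(l,0)$, so that $\gamma_j$ becomes $c_{lj}$. The coefficient of $x$ in $q\bar p$ is $q_1-hq_0\tau_l^U$, and it is polynomial by \eqref{step1}. Divide it by $q_0$, which is a unit of $K[y][[z]]$. By \eqref{step2}, the series
\[
\sum_{j=1}^n\frac{hc_{lj}b_j}{1+hc_{lj}z}-h\tau_l^U
\]
has coefficients in $K[y]^3$. Up to sign, its first two coefficients are the vectors \eqref{step3}.

\smallskip
{\it Fourth step: the vectors $u_j=U^{-1}b_jU$ are constant unit vectors and solve \eqref{sphere}.}
Let $l$ be the index of the $j$-th anchor \eqref{anchor}, and put $a=b_j$ and $b=-b_{\nu+j}$. By \eqref{step3}, $h(a+b-\theta)$ and $h^2(a-b)$ are polynomial. Hence so are $h^2a$ and $h^2b$. By Lemma \ref{both}, $a$ and $b$ are nonzero, so $j$ and $\nu+j$ belong to $J$.

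Specialize $(s,t)$ to $(l,0)$ again, and put $\alpha=1+hz$ and $\alpha'=1-hz$. All factors of $N(q)$ other than $S_j$ and $S_{\nu+j}$ become $1$, so
\[
N(q)=(\alpha^2+h^2x^2)(\alpha'^2+h^2x^2).
\]
Thus $q$ has degree two in $(x,z)$. By \eqref{step2},
\[
q=\alpha\alpha'+hx(\alpha'a+\alpha b)+h^2x^2\delta,\qquad\delta\in\HH(E).
\]
The polynomials $\alpha,\alpha'$ are linearly independent over $E$. Comparing the coefficients of $x^2,x^3,x^4$ in $N(q)$ therefore gives
\[
\langle\delta,1\rangle=-\langle a,b\rangle,\qquad
\langle\delta,a\rangle=\langle\delta,b\rangle=0,\qquad N(\delta)=1 .
\]
The pure part of $\delta$ is orthogonal to $a$ and $b$, and has norm $1-\langle a,b\rangle^2=N(a\times b)$. Since $E$ is formally real, it equals $\pm a\times b$, also when $a\times b=0$. So $\delta=ab$ or $\delta=ba$. (This computation is a special case of the splitting lemma of \citealp{SK}.)

After exchanging $a$ and $b$ if necessary, $q\bar p$ at $z=0$ is the product \eqref{triple}. It is polynomial by \eqref{step1}. Lemma \ref{rigid} now shows that $u_j$ and $u_{\nu+j}$ are constant unit vectors. They lie in $E^3$, hence in $K^3$. This covers all $n$ indices.

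Finally, for any $l$, the first vector in \eqref{step3} equals $h\big(\sum_jc_{lj}u_j-\tau_l\big)^U$. By Lemma \ref{vanish}, $\sum_jc_{lj}u_j=\tau_l$.
\end{proof}

\section{Complexity analysis}\label{sec-compl}

\subsection{Size of the output form}

\begin{proposition}\label{size}
Fix $r\ge3$. From a circle system one can compute, in polynomial time, a ternary form $f$ over $\QQ$ with the following property. For every subfield $K\subset\RR$, the form $f$ is a sum of $r$ squares over $K$ if and only if the system is solvable over $K$. Moreover, if the polynomial $F$ in \eqref{defF} is a sum of any number of squares over $\RR$, so is $f$.
\end{proposition}

\begin{proof}
Build \eqref{sphere} and $F$, and put $F_r=F+\zeta_1^2+\cdots+\zeta_{r-3}^2$, with new variables $\zeta_j$. Suppose that $F_r$ is the norm of a polynomial vector of size $r$ over $K$. By (R1), this vector is linear in $(v,w,\zeta)$. The coefficient vectors of the $\zeta_j$ are orthonormal, hence constant. By Witt's extension theorem, an element of ${\rm O}_r(K)$ sends them to the last $r-3$ standard basis vectors. The coefficient vectors of $v$ and $w$ are orthogonal to these, so $F$ is a sum of three squares. The converse is clear.

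The polynomial $F_r$ has $r+8$ variables and degree $O(nm)$. It is obtained by interpolation and by $O(n)$ arithmetic operations of the form displayed in Section \ref{sec-red}. As the number of variables is fixed, its dense expansion has polynomial size and is computed in polynomial time.

Apply Lemma \ref{elim} $r+6$ times. Each application replaces a degree bound $2d$ by $2d(2d+2)$, takes polynomial time, and does not depend on $K$. The result is a polynomial in two variables, which we homogenize to its even degree bound. Homogenization preserves the length, by (R1). The claims follow from Theorem \ref{correct} and Lemma \ref{elim}.
\end{proof}

\begin{example}
The solutions of the circle system $\rho_1+\rho_2=1$ are given by $\rho_1=\bar\rho_2=(1\pm i\sqrt3)/2$. For $r=3$, the associated ternary form is therefore a sum of three squares over $K\subset\RR$ exactly when $\sqrt3\in K$.
\end{example}

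\subsection{Decompositions over the real numbers}

We use the following result of \citet{Schaefer} on linkages with edges of unit length. It is $\ER$-complete to decide, given a graph, whether there is a map from its vertices to $\RR^2$, not necessarily injective, that sends adjacent vertices to points at distance one.

\begin{proof}[Proof of Theorem \ref{main}]
We start with Point 2. Comparing coefficients in \eqref{problem} shows membership in $\ER$. Adding unused variables does not change the length of a form, so it suffices to prove hardness for $k=3$.

Given a graph, orient its edges and attach an unknown $\rho_j\in\TT(\RR)$ to each. Require the signed sum of the $\rho_j$ to vanish along each cycle of a fundamental cycle basis. This circle system is solvable over $\RR$ if and only if the graph has a map as above. Proposition \ref{size} gives $\ER$-hardness.

We now check that, for these systems, $F$ is always a sum of squares. Attach to the vertices pairwise anticommuting real symmetric matrices $\Gamma_a$ with $\Gamma_a^2=\Id$. Such matrices are obtained as tensor products of the real Pauli matrices and identity matrices. For the $j$-th edge, from $a$ to $b$, put $\rho_j=(\Gamma_b-\Gamma_a)/\sqrt2$. Then $\rho_j^2=\Id$, and the cycle equations hold. The quaternion matrices
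\[
u_j=\tfrac7{25}e_1\rho_j+\tfrac{24}{25}e_3\Id,\qquad u_{\nu+j}=\tfrac7{25}e_1\rho_j-\tfrac{24}{25}e_3\Id
\]
satisfy $u_j^*=-u_j$, $u_j^2=-\Id$ and $\sum_jc_{lj}u_j=\tau_l\Id$, where $*$ is the conjugate transpose. Define the matrix $q$ by \eqref{product}. As before, $q^*q=qq^*=S\,\Id$, and $hq$ and $q\bar p$ are polynomial. Hence the matrix
\[
Z=q\,(\bar pvp+h^2w)\,q^*=(q\bar p)v(q\bar p)^*+(hq)w(hq)^*
\]
is polynomial, and $Z^*Z=F\,\Id$. Any diagonal entry of this identity writes $F$ as a sum of squares. By Proposition \ref{size}, the output form is a sum of squares as well.

We turn to Point 1. If $k\le2$ and $r\geq2$, the question is whether $f$ is nonnegative, which is decided by real root isolation. Let $r\le2$ and $f\neq0$. After a rational linear change of variables, $f$ is a constant $c$ times a form monic in $X_1$. Factor the latter into monic irreducible forms over $\CC$. Then $f$ is a square if and only if $c>0$ and all multiplicities are even. It is a sum of two squares, that is, a product $g\bar g$ with $g\in\CC[X]$, if and only if $c>0$ and every factor with real coefficients has even multiplicity.

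For fixed $k$, the irreducible factors over $\CC$ can be computed in polynomial time, each over its own number field of degree at most $\deg f$ \citep{Kaltofen,Lenstra}. Whether their coefficients are real is decided in polynomial time by isolating the roots of their minimal polynomials.
\end{proof}

\subsection{Decompositions over subfields}

\begin{proof}[Proof of Theorem \ref{fields}]
Apply Proposition \ref{size} to the circle system of Proposition \ref{projective}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{arith}]
For Point 1, apply Theorem \ref{fields} to the binary form obtained by homogenizing $g$.

For Point 2, comparing coefficients reduces the first problem to the second. In the other direction we pass from affine to projective equations, by a known device usually attributed to R.~M.~Robinson. Given $g\in\QQ[x_1,\ldots,x_n]$, let $G(x_0,\ldots,x_n)$ be its homogenization, and consider
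\[
G=0,\qquad a^2-2b^2=x_0^2,\qquad a^2=x_1^2+\cdots+x_n^2+c_1^2+c_2^2+c_3^2+c_4^2 .
\]
A rational solution with $x_0=0$ has $a=b=0$, and then all its coordinates vanish. So a nontrivial rational solution gives a rational zero of $g$. Conversely, given a rational zero of $g$, take $x_0=1$, a solution of $a^2-2b^2=1$ with $a$ large, and $c_1,\ldots,c_4$ from the four squares theorem. We conclude by Theorem \ref{fields}, with $K=\QQ$.
\end{proof}

\section{Final remarks}

By Theorem \ref{main}, an exact polynomial-time test for three squares of ternary forms would decide the feasibility of every rank-constrained semidefinite program in polynomial time. By Corollary \ref{arith}, a test for three rational squares, of any complexity, would solve Hilbert's tenth problem over $\QQ$. We prove only this equivalence, and make no claim on the decidability of either problem.

These are worst-case statements. The forms we construct have many real zeros, and their degree is a polynomial of very large exponent in the size of the input. Our results do not cover strictly positive forms, forms of fixed degree in a growing number of variables, or sums of three squares of rational functions.

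\begin{thebibliography}{99}

\bibitem[Benoist(2018)]{Benoist}
O.~Benoist, 2018. Sums of three squares and Noether--Lefschetz loci. Compositio Math. 154. arXiv:1706.02053.

\bibitem[Blekherman et~al.(2019)]{BPSV}
G.~Blekherman, D.~Plaumann, R.~Sinn, C.~Vinzant, 2019. Low-rank sum-of-squares representations on varieties of minimal degree. Int. Math. Res. Not.

\bibitem[Choi et~al.(1995)]{CLR}
M.~D. Choi, T.~Y. Lam, B.~Reznick, 1995. Sums of squares of real polynomials. Proc. Sympos. Pure Math. 58, Part 2.

\bibitem[Dai and Lim(2022)]{DaiLim}
Z.~Dai, L.-H. Lim, 2022. Rank-constrained hyperbolic programming. arXiv:2207.11299.

\bibitem[Darkey-Mensah and Rothkegel(2021)]{DR}
M.~K. Darkey-Mensah, B.~Rothkegel, 2021. Computing the length of sum of squares and Pythagoras element in a global field. arXiv:2102.08741.

\bibitem[E.-Nagy et~al.(2013)]{ELV}
M.~E.-Nagy, M.~Laurent, A.~Varvitsiotis, 2013. Complexity of the positive semidefinite matrix completion problem with a rank constraint. In: Discrete Geometry and Optimization, Springer.

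\bibitem[G\"artner et~al.(2026)]{GMV}
N.~G\"artner, V.~Magron, F.~Vallentin, 2026. Sums of squares in polynomial time. arXiv:2606.25118.

\bibitem[Heged\"us et~al.(2013)]{HSS}
G.~Heged\"us, J.~Schicho, H.-P. Schr\"ocker, 2013. Factorization of rational curves in the Study quadric. Mech. Mach. Theory 69.

\bibitem[Hilbert(1888)]{Hilbert}
D.~Hilbert, 1888. \"Uber die Darstellung definiter Formen als Summe von Formenquadraten. Math. Ann. 32.

\bibitem[Kaltofen(1985)]{Kaltofen}
E.~Kaltofen, 1985. Fast parallel absolute irreducibility testing. J. Symbolic Comput. 1.

\bibitem[Kapovich and Millson(2002)]{KM}
M.~Kapovich, J.~J. Millson, 2002. Universality theorems for configuration spaces of planar linkages. Topology 41.

\bibitem[Kempe(1876)]{Kempe}
A.~B. Kempe, 1876. On a general method of describing plane curves of the $n$th degree by linkwork. Proc. London Math. Soc. 7.

\bibitem[Lenstra(1987)]{Lenstra}
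A.~K. Lenstra, 1987. Factoring multivariate polynomials over algebraic number fields. SIAM J. Comput. 16.

\bibitem[Naldi(2016)]{Naldi}
S.~Naldi, 2016. Solving rank-constrained semidefinite programs in exact arithmetic. arXiv:1602.00431.

\bibitem[Parimala(1978)]{Parimala}
R.~Parimala, 1978. Failure of a quadratic analogue of Serre's conjecture. Amer. J. Math. 100.

\bibitem[Schaefer(2013)]{Schaefer}
M.~Schaefer, 2013. Realizability of graphs and linkages. In: Thirty Essays on Geometric Graph Theory, Springer.

\bibitem[Scheiderer(2016)]{Sch16}
C.~Scheiderer, 2016. Sums of squares of polynomials with rational coefficients. J. Eur. Math. Soc. 18.

\bibitem[Scheiderer(2017)]{Sch17}
C.~Scheiderer, 2017. Sum of squares length of real forms. Math. Z. 286. arXiv:1603.05430.

\bibitem[Skopenkov and Krasauskas(2019)]{SK}
M.~Skopenkov, R.~Krasauskas, 2019. Surfaces containing two circles through each point. Math. Ann. 373.

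\end{thebibliography}

\end{document}
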